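\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal T}
\newcommand{\Cl}{\mathcal C}
\newcommand{\Uset}{\mathbb U}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Thrust-Reversal Limits of Bidirectional Propellers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ali, Gabellieri, and Franchi characterized which thrust references with isolated zeros of finite order a bidirectional propeller can follow exactly. Suppose that the reference is sufficiently smooth, matches the initial state, and respects the input bounds away from its zeros. Then an interior zero of order $p$ is compatible with a $\Cl^m$ motor input exactly when $p>2m+2$ or $4$ divides $p$. The existing proofs expand a singular inverse of the dynamics and classify a family of fractional powers case by case. This note gives a proof with neither step. It works with the rotor speed: a speed with leading term $bt^j$ produces a thrust with leading term $b|b|\,t^j|t|^j$, and this is a monomial only for even $j$. We also treat zeros at the ends of the time interval, determine how many derivatives the reference needs at a zero, and recover the one-sided criterion added in the revised version of their paper.
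\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A fixed-pitch propeller that spins both ways lets a multirotor push in either direction along the rotor axis, which is useful for inverted and omnidirectional flight~\cite{maier,brescianini}. Its thrust is proportional to $\omega|\omega|$, where $\omega$ is the rotor speed. The motor therefore loses its first-order effect on thrust whenever the rotor stops, and a smooth thrust reference may call for a discontinuous or unbounded torque.

Ali, Gabellieri, and Franchi determined when this happens~\cite[Thm.~1]{agf}. Their proof solves the thrust dynamics for the input and expands the resulting singular quotient at each zero. It then invokes a lemma on the functions $\sign(s)^{r-2}|s|^{(r-3)/2}$, proved separately for even $r$, for $r=4q+1$, and for $r=4q+3$. The original expansion has a little-$o$ remainder, which by itself does not control derivatives. The revised version~\cite{agfrev} uses an exact factorization instead, keeping the quotient and the lemma. It is the simplest earlier proof that we know.

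The tools used below have earlier sources. The desired rotor speed appears in~\cite{agf} in the motor references, and in~\cite{agfrev} also in the proof for references without zeros. Franchi and Mizzoni study multirotor allocation through the $\Cl^1$ regularity of this speed, and exclude transverse reversals by a difference quotient~\cite[Props.~1 and~4]{fm}. Our argument for simple zeros is the same. Differentiable square roots are a classical subject~\cite{glaeser}, in which comparing multiplicities and factoring out a power of the variable are standard devices~\cite{aklm,rainer}. The factorization that we use for sufficiency is the one in~\cite[Sec.~3]{rainer} and~\cite{agfrev}.

The simplification is to argue from speed to thrust. A $\Cl^m$ input produces a $\Cl^{m+1}$ speed. At a zero, either the Taylor polynomial of this speed vanishes, and the thrust is very flat, or it has a leading term, whose signed square must be the leading term of the thrust. These are the two alternatives of the theorem.

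This note contributes the following:
\begin{itemize}
\item A self-contained proof of all items of~\cite[Thm.~1]{agf}, with its smoothness hypothesis made explicit and with the adjustment required at endpoint zeros; see Theorem~\ref{thm:main} and Remark~\ref{rem:statement}.
\item The number of derivatives needed at a zero, with an example showing that finiteness of the order is not always enough; see Proposition~\ref{prop:smooth}.
\item A derivation of the one-sided criterion of~\cite{agfrev} from the same argument; see Corollary~\ref{cor:onesided}.
\end{itemize}
The proof of Theorem~\ref{thm:main} does not use the last two results.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{System Model and Speed Identity}
\label{sec:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsubsection{Propeller dynamics}
With motor input $u$, drag coefficient $k>0$, and output $y$, the normalized model of~\cite{agf} is
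\begin{equation}
\dot y=\omega|\omega|,\qquad \dot\omega=u-k\omega|\omega|.
\label{eq:rotor}
\end{equation}
In the coordinates $x_1=y$ and $x_2=\omega|\omega|$, it takes the normal form
\begin{equation}
\dot x_1=x_2,\qquad \dot x_2=2\sqrt{|x_2|}\,(u-kx_2).
\label{eq:normal}
\end{equation}
Time ranges over $\T=[t_i,t_f]$, with $t_i<t_f$. Inputs are bounded and measurable, and solutions are absolutely continuous. An input is \emph{admissible} if its values lie in $\Uset=[-\underline u,\overline u]$, where $\underline u,\overline u>0$. It \emph{reproduces} $y_d$ if $y_d$ is the output of a solution starting at the given initial state. This requires the initial conditions to \emph{match}: $y_d(t_i)=y(t_i)$ and $\dot y_d(t_i)=\dot y(t_i)$. We call $y_d$ \emph{reproducible} if some admissible input reproduces it.

\subsubsection{Speed identity}
The inverse of $\omega\mapsto\omega|\omega|$ is $\sigma(x):=\sign(x)\sqrt{|x|}$. It is continuous, is smooth away from $0$, and satisfies $\sigma(xz)=\sigma(x)\sigma(z)$. For $y_d\in\Cl^1(\T)$, the desired thrust, its zero set, and the desired speed are
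\[
f:=\dot y_d,\qquad \T_s:=f^{-1}(0),\qquad w:=\sigma(f).
\]
Suppose that $\T_s$ is finite and the initial conditions match. In either model, $u$ then reproduces $y_d$ iff
\begin{equation}
w(t)-w(t')=\int_{t'}^{t}(u-kf)\,d\tau
\quad\text{for all }t,t'\in\T.
\label{eq:speed}
\end{equation}
Indeed, \eqref{eq:speed} is the integral form of \eqref{eq:rotor}, and it implies \eqref{eq:normal} by the chain rule. Conversely, \eqref{eq:normal} and the chain rule give \eqref{eq:speed} on each interval without zeros. Continuity extends it to the closure of that interval, and finitely many such closures cover $\T$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reproducible Trajectories and Thrust Zeros}
\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

If $y_d$ is twice differentiable on $\T\setminus\T_s$, define there
\begin{equation}
u_d:=\dot w+kf=\frac{\ddot y_d}{2\sqrt{|\dot y_d|}}+k\dot y_d .
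\label{eq:ud}
\end{equation}
We call $y_d$ \emph{feasible} if $u_d\in\Uset$ on $\T\setminus\T_s$. This is the condition $(\dot y_d,\ddot y_d)\in\mathbb S$ of~\cite{agf}. The \emph{order} at $t_s\in\T_s$ is
\[
r=r(t_s):=\min\{i>1:y_d^{(i)}(t_s)\neq0\}.
\]

We write $g_1\sim g_2$ when $g_1/g_2\to1$ as $t\to0$. Besides Taylor's theorem, we use a familiar consequence of the mean value theorem: a continuous function that is $\Cl^n$ off a point is also $\Cl^n$ across it, provided its first $n$ derivatives have finite limits there.

\begin{theorem}[Reproducibility under bounded inputs~\cite{agf}]
\label{thm:main}
Consider \eqref{eq:normal} and an integer $m\ge0$. In items 3 and 4, let $y_d\in\Cl^1(\T)$, and let every point of $\T_s$ be isolated and have a finite order.
\begin{enumerate}
\item \textbf{Constant outputs.} The output $y_d\equiv\bar y$ is reproducible iff the initial conditions match. Then $x_2\equiv0$, and every admissible input reproduces it.

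\item \textbf{Minimal regularity.} Bounded inputs produce only outputs in $\Cl^1(\T)$.

\item \textbf{No zeros.} Let $\T_s=\emptyset$ and $y_d\in\Cl^{m+2}(\T)$. An admissible $\Cl^m$ input reproducing $y_d$ exists iff the initial conditions match and $y_d$ is feasible. It is unique.

\item \textbf{Isolated zeros.}
\begin{enumerate}
\item If some zero has $r=2$, no bounded input reproduces $y_d$.

\item Let $y_d$ be twice differentiable off $\T_s$. It is reproducible iff the initial conditions match and it is feasible. At an interior zero with $r=3$, all reproducing inputs are discontinuous, and reproducibility forces
\[
\sqrt{|y_d^{(3)}(t_s)|/2}\le\min\{\underline u,\overline u\}.
\]

\item Let $y_d\in\Cl^{m+2}(\T)$ be $\Cl^{r+m+1}$ near each zero. An admissible $\Cl^m$ input reproducing $y_d$ exists iff the initial conditions match, $y_d$ is feasible, and each zero satisfies
\begin{equation}
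r\ge2m+4\quad\text{or}\quad r\equiv1\ (\mathrm{mod}\ 4).
\label{eq:order}
\end{equation}
At an endpoint of $\T$, the second alternative is replaced by ``$r$ is odd''. The input is unique.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Items 1 and 2 hold because $\dot y=x_2$ is continuous and $(\bar y,0)$ is an equilibrium of \eqref{eq:normal} for every input. In the other items, $\T_s$ is compact and discrete, hence finite. We may assume that the initial conditions match, so that reproduction means \eqref{eq:speed}.

\emph{From input to speed.}
By \eqref{eq:speed}, each value of $u_d$ is a limit of averages of any reproducing input, so feasibility is necessary. Conversely, if $y_d$ is feasible, then $w$ is continuous and has a bounded derivative off a finite set. It is thus Lipschitz, and $u_d$, extended by $0$ on $\T_s$, satisfies \eqref{eq:speed}. This proves the equivalence in 4(b).

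For $y_d\in\Cl^{m+2}(\T)$, identity \eqref{eq:speed} has a solution $u\in\Cl^m$ iff $w\in\Cl^{m+1}$. That solution must be $\dot w+kf$, and by continuity it is admissible iff $y_d$ is feasible. Since $w$ is $\Cl^{m+1}$ off $\T_s$, item 3 follows.

It remains to examine one zero, which we move to $t=0$. With $p:=r-1$ and $a:=y_d^{(r)}(0)/p!\neq0$, Taylor's theorem gives
\begin{equation}
w|w|=f\sim at^p.
\label{eq:lead}
\end{equation}

\emph{Items 4(a) and 4(b).}
By \eqref{eq:speed}, a reproducing input satisfies
\begin{equation}
\frac1t\int_0^t u\,d\tau=\frac{w(t)}t+o(1).
\label{eq:mean}
\end{equation}
If $p=1$, then $|w|\sim\sqrt{|at|}$, so these averages are unbounded. If $p=2$, then $w\sim\sigma(a)|t|$, so at an interior zero they tend to $\pm\sigma(a)$ as $t\to0^\pm$. The limits differ, hence $u$ is discontinuous at $0$. For admissible $u$ both lie in $\Uset$, which is the stated bound.

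\emph{Item 4(c).}
Put $n:=m+1$. At an interior zero, we must show that $w$ is $\Cl^n$ near $0$ iff $p>2n$ or $4\mid p$.

Suppose that $w$ is $\Cl^n$ and $p\le2n$. By \eqref{eq:lead}, $w$ is not $o(t^n)$, so its Taylor polynomial of degree $n$ has a first nonzero term $bt^j$. Therefore
\begin{equation}
at^p\sim w|w|\sim b|b|\,t^j|t|^j .
\label{eq:double}
\end{equation}
Comparing sizes gives $p=2j$. The left side then keeps its sign across $0$, so $j$ is even. Thus $4\mid p$.

Conversely, Taylor's formula gives $f=t^ph$, where
\[
h(t)=\int_0^1\frac{(1-\theta)^{p-1}}{(p-1)!}\,f^{(p)}(\theta t)\,d\theta .
\]
Since $f$ is $\Cl^{p+n}$ near $0$ and $h(0)=a\ne0$, the second factor of
\[
w=\sigma(t^p)\,\sigma(h)
\]
is $\Cl^n$ near $0$. So is the first: it equals $t^{p/2}$ if $4\mid p$, while if $p>2n$ it is $\pm|t|^{p/2}$ on each side and its first $n$ derivatives tend to $0$.

At an endpoint there are no signs to compare, and $\sigma(t^p)=\pm t^{p/2}$ for every even $p$. The same argument applies with $2\mid p$ in place of $4\mid p$.
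\end{proof}

\begin{remark}[Interpretation of the proof]
The modulus $4$ is a product of two factors $2$, both visible in \eqref{eq:double}. Squaring doubles the order of the speed. The sign of the thrust is the sign of the speed, which forces that order to be even. This one comparison excludes all forbidden orders, so the exact differentiability class of a fractional power is never needed. The quotient in \eqref{eq:ud} serves only to identify the feasibility condition with that of~\cite{agf}.
\end{remark}

\begin{remark}[Relation to the original statement]
\label{rem:statement}
The formulation above differs from~\cite[Thm.~1]{agf} in the following respects.
\begin{itemize}
\item The threshold there is $R_m=2m+4$ for even $m$ and $R_m=2m+3$ for odd $m$. For odd $m$ we have $2m+3\equiv1\pmod 4$, so ``$r\ge R_m$ or $r=4q+1$'' is exactly \eqref{eq:order}.

\item The existence claim in 4(b) there also assumes $r\ge3$ and admissible limits at the zeros. The proof shows that these assumptions can be omitted.

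\item The reference there is ``sufficiently smooth'' at its zeros. We use more than the existence of $r$ only for sufficiency in 4(c). Proposition~\ref{prop:smooth} reduces this requirement to its minimum.

\item Endpoints must be distinguished, as is done in~\cite{agfrev}. For small $c>0$, the output $y_d=c^2t^3/3$ on $[0,1]$ has $r(0)=3$, yet the smooth admissible input $c+kc^2t^2$ reproduces it from rest.
\end{itemize}
Items 2--4 hold equally for \eqref{eq:rotor}, the model used in~\cite{agfrev}. The freedom of the input in item 1 is peculiar to \eqref{eq:normal}, whose solutions need not be unique at $x_2=0$. In \eqref{eq:rotor}, a constant output means $\omega\equiv0$, hence $u=0$ almost everywhere.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consequences for References of Limited Smoothness}
\label{sec:consequences}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The speed identity also handles references that have few derivatives at a zero, or different expansions on its two sides. We keep the notation of the preceding proof.

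\subsection{Derivatives needed at a zero}

Taking a square root at a zero of even order $p$ can cost $p/2$ derivatives; see~\cite[Secs.~3.2--3.3]{rainer} for nonnegative definable functions. The same count applies here, and the example below is a variant of the one given there.

\begin{proposition}[Minimal smoothness]
\label{prop:smooth}
In item 4(c), drop the assumption that $y_d$ is $\Cl^{r+m+1}$ near each zero. The stated conditions remain necessary. They are sufficient if, at each zero, $y_d$ has
\[
\nu:=\max\{r,\ m+2+(r-1)/2\}
\]
derivatives. In particular, nothing beyond the existence of $r$ is needed when $r\ge2m+3$. When $r=4q+1<2m+3$, sufficiency fails for some $y_d\in\Cl^{\nu-1}(\T)$.
\end{proposition}

\begin{proof}
The proof of necessity did not use the dropped assumption. For sufficiency, set $N:=\nu-1=\max\{p,n+p/2\}$. Under the order condition, $N$ is an integer greater than $n$. Let $P$ be the Taylor polynomial of $f$ of degree $N$ at $0$. The proof of 4(c), applied to $P$, shows that $\sigma(P)$ is $\Cl^n$ near $0$. We compare $w$ with it.

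Put $f_\varepsilon(x):=\varepsilon^{-p}f(\varepsilon x)$, define $P_\varepsilon$ likewise, and let $\varepsilon\to0^+$. Consider derivatives of orders $j=0,\dots,n$ at $x=\pm1$, using only the available sign at an endpoint. Taylor's theorem gives $(f-P)^{(j)}(t)=o(|t|^{N-j})$. Hence the derivatives of $f_\varepsilon$ and $P_\varepsilon$ differ by $o(\varepsilon^{N-p})$, and both converge to those of $ax^p$. Wherever $g\ne0$, the derivatives of $\sigma(g)$ are smooth functions of those of $g$. Thus the derivatives of $\sigma(f_\varepsilon)$ and $\sigma(P_\varepsilon)$ also differ by $o(\varepsilon^{N-p})$. Undoing the scaling yields
\[
\bigl(w-\sigma(P)\bigr)^{(j)}(\pm\varepsilon)=o(\varepsilon^{N-p/2-j}),\qquad 0\le j\le n.
\]
These quantities tend to $0$, so $w$ is $\Cl^n$ near $0$.

For the last claim, $2q\le n-1$ and $N=n+2q$. Take $w=t^{2q}+|t|^{n-1/2}$, which is not $\Cl^n$. Its thrust
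\[
f=t^{4q}+2|t|^{N-1/2}+|t|^{2n-1}
\]
is $\Cl^{N-1}$. A primitive $y_d$ of $f$ therefore lies in $\Cl^{\nu-1}\subset\Cl^{m+2}$, and it has $r(0)=4q+1$. Since $u_d\to0$ at $0$, it is feasible on a small interval $\T$ around $0$. With matching initial conditions, it meets all the conditions of 4(c), but no $\Cl^m$ input reproduces it.
\end{proof}

\subsection{One-sided orders}

Item 4(d) of the revised theorem~\cite{agfrev} allows different orders $r_\pm\ge2$ on the two sides of a zero. This means that, on the corresponding side, $y_d^{(i)}$ exists near $t_s$ and has a finite limit $y_d^{(i)}(t_s^\pm)$ for $2\le i\le r_\pm$, and that only the last of these limits is nonzero.

\begin{corollary}[One-sided criterion~\cite{agfrev}]
\label{cor:onesided}
Let $y_d\in\Cl^1(\T)$ be $\Cl^{m+2}$ off $\T_s$, with $\T_s$ finite and finite one-sided orders at each zero. An admissible $\Cl^m$ reproducing input, necessarily unique, exists iff:
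\begin{enumerate}
\item the initial conditions match and $y_d$ is feasible;
\item each endpoint zero has one-sided order at least $3$, and each interior zero has either $r_+,r_-\ge4$, or $r_+=r_-=3$ and $y_d^{(3)}(t_s^+)=-y_d^{(3)}(t_s^-)$;
\item for $1\le j\le m$, the one-sided limits of $u_d^{(j)}$ are finite at every zero and agree at interior zeros.
\end{enumerate}
\end{corollary}

\begin{proof}
As before, condition 1 is necessary and makes $u_d$ a reproducing input. Assume it. A continuous reproducing input equals $u_d$ off $\T_s$, so the question is whether $u_d$ has a $\Cl^m$ extension. This holds iff it has a continuous extension and condition 3 holds.

Move a zero to $0$. On each side of it, $f$ and $\dot f$ are asymptotic to monomials, so the bounded function $u_d$ has a one-sided limit. This is also the limit of its averages, which we read from \eqref{eq:mean}. Order $r_\pm=2$ is impossible, order $r_\pm=3$ gives $\pm\sigma\bigl(y_d^{(3)}(0^\pm)/2\bigr)\ne0$, and higher orders give $0$. Since $\sigma$ is odd and injective, a continuous extension exists exactly under condition 2.
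\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For sufficiently smooth references with isolated zeros of finite order, the reversal limits of Ali, Gabellieri, and Franchi follow from the integrated speed equation and Taylor's theorem. The one-sided slopes of the speed decide the two lowest orders. The signed square of its leading term gives the remaining obstructions, and a standard factorization shows that there are no others.

\end{document}
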